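\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Bounding the Value Loss of Rational Inattention\\ by Sampling from the Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the value-loss bound of Karabag, Milzman, and Topcu for agents with \textit{rational inattention}. Their bound says that if the selected sensors keep a value-weighted entropy at most $\alpha$, then the $Q_{\mathrm{MDP}}$ rule loses at most $\alpha/(1-\gamma)$ relative to an agent that sees the state, where $\gamma$ is the discount factor. The original proof separates three cases and passes through a sequence of hybrid policies. We instead compare the $Q_{\mathrm{MDP}}$ action with the optimal action of a state drawn from the belief. One chain of inequalities and a telescoping sum then give the stronger bound $\alpha/(4(1-\gamma))$, which a two-state example attains. The same argument recovers their guarantees for zero-sum stochastic games.
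\end{abstract}

\section{Introduction}

\textit{Rational inattention}~\cite{sims} describes a decision-maker who leaves some uncertainty unresolved because resolving it is not worth the cost. A guard who can watch only a few cameras, for instance, should watch those whose images could change an important decision. It is natural to ask how much return such an agent gives up.

Karabag, Milzman, and Topcu~\cite{kmt} answer this question for online sensor selection in a discounted Markov decision process (MDP). They score a sensor set by a sum over states: each state contributes the remaining entropy of its indicator, multiplied by the spread of its $Q$-values. Their main result~\cite[Proposition~1]{kmt} states that if this score is at most $\alpha$ at every step, then the $Q_{\mathrm{MDP}}$ rule~\cite{littman} is within $\alpha/(1-\gamma)$ of the fully observed optimum.

We prove this result by averaging. Imagine drawing a state from the belief $b$ and playing an action that is optimal there. If the true state is $s$, the draw is correct with probability $b(s)$, and then nothing is lost. State $s$ therefore contributes at most $b(s)(1-b(s))$ times its spread to the expected one-step loss. This product is the variance of the indicator of $s$, which is at most a quarter of its entropy. The $Q_{\mathrm{MDP}}$ action minimizes the expected one-step loss, so it does at least as well. Summing over time gives the bound $\alpha/(4(1-\gamma))$.

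We then apply the argument to the zero-sum game of~\cite{kmt}, and we show by an example that the constant $1/4$ is the best possible.

\textit{Related work:}
The only earlier proof of the bound that we know is the one in~\cite{kmt}. It starts from the estimate $h(p)\ge 2p$ for the binary entropy, which is valid only for $p\le 1/2$. It must therefore ask whether some state has posterior probability above $1/2$ and, if so, whether the chosen action is optimal at that state. The last of the three cases needs an exchange argument that charges the loss at the likely state to the other states. A further lemma compares policies that gain full observation at successive times. Our averaging step treats all beliefs at once. In place of the comparison of policies we use its standard short form, the telescoping identity behind the performance difference lemma~\cite{kakade}.

Acting on a posterior sample goes back to Thompson~\cite{thompson}. For the zero-one loss, our averaging step is the classical comparison of the Bayes risk with the asymptotic nearest neighbor risk $1-\sum_s b(s)^2$; see Cover and Hart~\cite{cover}. The closest use of the idea that we know in partially observable control is by Song, Rohatgi, Singh, and Bagnell~\cite{song}. They bound the finite-horizon loss of the sampling policy itself in terms of the unweighted error $1-\max_s b(s)$. We keep a separate weight for each state, and we use sampling only as a benchmark at the beliefs that $Q_{\mathrm{MDP}}$ visits. The inequality $h(p)\ge 4p(1-p)$ is also known~\cite{topsoe}. Our contribution is to combine these ingredients into a shorter proof with the optimal constant.

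Other recent bounds rely on smoothness. Tan and Xu~\cite{tan} bound the same one-step loss, which they call the Jensen gap, by a posterior covariance under a curvature assumption. Bozkurt, Mahajan, Nayyar, and Ouyang~\cite{bozkurt} bound the loss of certainty equivalent policies for smooth costs and dynamics. As in~\cite{kmt}, we make no such assumptions.

\section{Preliminaries and Notation}

We work in the model of~\cite{kmt}. The indicator of the event $X=x$ is written $\mathbf{1}_x(X)$.

\subsection{Entropy}

Entropies $H$ are measured in bits. The binary entropy is
\[
h(p)=-p\log_2 p-(1-p)\log_2(1-p),
\]
with $h(0)=h(1)=0$. By the definition of conditional entropy,
\begin{equation}\label{eq:condent}
H(\mathbf{1}_x(X)\mid Y)=\E\big[h(\Pr(X=x\mid Y))\big].
\end{equation}

\subsection{MDPs and zero-sum stochastic games}

An MDP has finite state and action sets $S$ and $A$, transition probabilities $P(s,a,q)$, rewards $r(s,a)$, and a discount factor $\gamma\in[0,1)$. Its optimal values under full observation satisfy the Bellman equations~\cite{puterman}
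\begin{equation}\label{eq:bellman}
\begin{aligned}
Q^*(s,a)&=r(s,a)+\gamma\sum_{q\in S}P(s,a,q)V^*(q),\\
V^*(s)&=\max_{a\in A}Q^*(s,a).
\end{aligned}
\end{equation}
For each state $s$, we fix a maximizing action $a^*(s)$.

In a zero-sum stochastic game, $r$ and $P$ depend on a pair of actions $(a^1,a^2)$ from two finite sets. Player~1 maximizes the discounted return and Player~2 minimizes it. Here $V^*$ denotes the security value under full observation, and
\[
Q^*(s,d^1,d^2)=\E\big[r(s,a^1,a^2)+\gamma V^*(q)\big],
\]
where $a^1\sim d^1$ and $a^2\sim d^2$ are independent and $q$ is the next state. Let $(\pi^{1,*},\pi^{2,*})$ be a stationary equilibrium, and write $Q^*(s,d)=Q^*(s,d,\pi^{2,*}(s))$. By Shapley's theorem~\cite{shapley}, such an equilibrium exists and, for all $s$ and $d$,
\begin{equation}\label{eq:shapley}
Q^*(s,d)\le V^*(s)=Q^*(s,\pi^{1,*}(s)).
\end{equation}

\subsection{Partial observations and sensor selection}

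At time $t$, the agent does not see the state $s_t$. It uses its history to choose a sensor set $I_t$, receives readings $\omega_t=(\omega_t^i)_{i\in I_t}$, and then chooses an action $a_t$. Given $s_t$, $I_t$, and the past, the readings are independent with laws $O^i(s_t,\cdot)$. The beliefs before and after the readings, $b_t$ and $b_t'$, evolve by
\begin{equation}\label{eq:filter}
\begin{aligned}
b_t'(s)&\propto b_t(s)\prod_{i\in I_t}O^i(s,\omega_t^i),\\
b_{t+1}(q)&=\sum_{s\in S}b_t'(s)P(s,a_t,q).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:prior}
The initial belief is accurate: $s_0\sim b_0$.
\end{assumption}

The same assumption is made in~\cite[Section~III-B]{kmt}, where the bound is shown to fail without it. Let $\mathcal{F}_t$ and $\mathcal{F}_t'$ be the agent's histories just before and just after it receives $\omega_t$, including any private randomness. Under Assumption~\ref{as:prior}, the recursion~\eqref{eq:filter} is Bayes' rule, so $b_t$ and $b_t'$ are the conditional laws of $s_t$ given $\mathcal{F}_t$ and $\mathcal{F}_t'$. The fully observed optimum is $\E[V^*(s_0)]$, which~\cite{kmt} writes as $V^*(s_0)$.

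\section{Value Loss under Value-Weighted Sensor Selection}

\subsection{The Sensing Objective}

The spread of the $Q$-values at state $s$ is
\[
\Delta(s)=\max_{a\in A}Q^*(s,a)-\min_{a\in A}Q^*(s,a).
\]
The objective of~\cite{kmt} at time $t$ is
\[
J_t=\sum_{s\in S}H(\mathbf{1}_s(s_t)\mid\omega_t)\,\Delta(s),
\]
where the entropies are computed with $s_t\sim b_t$ and the sensor set $I_t$. By~\eqref{eq:condent},
\begin{equation}\label{eq:objective}
J_t=\E\Big[\sum_{s\in S}h(b_t'(s))\,\Delta(s)\Bigm|\mathcal{F}_t\Big].
\end{equation}
In~\cite[Algorithm~1]{kmt}, the set $I_t$ is built greedily to reduce $J_t$. We allow any selection rule based on the agent's history.

\subsection{A Sharp Bound on the Value Loss}

After sensing, the agent follows the $Q_{\mathrm{MDP}}$ rule
\begin{equation}\label{eq:qmdp}
a_t\in\arg\max_{a\in A}\sum_{s\in S}b_t'(s)Q^*(s,a),
\end{equation}
breaking ties by any function of $\mathcal{F}_t'$.

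\begin{proposition}\label{prop:main}
Under Assumption~\ref{as:prior}, for any sensor selection rule, the expected discounted return $v$ of~\eqref{eq:qmdp} satisfies
\begin{equation}\label{eq:main}
\E[V^*(s_0)]-v\le\frac14\sum_{t=0}^{\infty}\gamma^t\,\E[J_t].
\end{equation}
In particular, if $J_t\le\alpha$ for every $t\ge0$, then
\[
\E[V^*(s_0)]-v\le\frac{\alpha}{4(1-\gamma)}.
\]
\end{proposition}

Since $\alpha\ge J_t\ge0$, this implies~\cite[Proposition~1]{kmt}. We give the full proof in the appendix. Rule~\eqref{eq:qmdp} minimizes the expected one-step loss, so it is no worse than the average over the actions $a^*(q)$ with $q\sim b_t'$. In that average, the terms in which $q$ is the true state vanish. What remains is at most $J_t/4$ in expectation, and the discounted one-step losses add up to the total loss.

\begin{remark}
The only lemma in the proof, $p(1-p)\le h(p)/4$, is needed just for the factor $1/4$. For the constant stated in~\cite{kmt}, it can be replaced by $p(1-p)\le-p\ln p\le h(p)$.
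\end{remark}

\section{Presumed Play and Deceptive Deviations}

In the game of~\cite{kmt}, Player~1 senses as above and chooses from the finite set $\mathcal{D}=\{\pi^{1,*}(s):s\in S\}$. It draws $a_t^1$ from
\begin{equation}\label{eq:p1}
d_t^1\in\arg\max_{d\in\mathcal{D}}\sum_{s\in S}b_t'(s)Q^*(s,d).
\end{equation}
The spread $\Delta$, and hence $J_t$, is now defined with $\mathcal{D}$ in place of $A$. Player~1 presumes that its opponent follows $\pi^{2,*}$, so the second line of~\eqref{eq:filter} becomes
\[
b_{t+1}(q)=\sum_{s,a^2}b_t'(s)\,\pi^{2,*}(s,a^2)\,P(s,a_t^1,a^2,q).
\]
After a reading that it considered impossible, Player~1 may reset its belief arbitrarily. A deceptive Player~2 knows $s_t$ and $d_t^1$, and independently draws $a_t^2$ from
\begin{equation}\label{eq:p2}
d_t^2\in\arg\min_{d^2}Q^*(s_t,d_t^1,d^2).
\end{equation}

\begin{proposition}\label{prop:game}
Suppose that Player~1 follows~\eqref{eq:p1} and earns the expected discounted return $\nu$.
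\begin{enumerate}
\item If Assumption~\ref{as:prior} holds and Player~2 follows $\pi^{2,*}$, then~\eqref{eq:main} holds with $\nu$ in place of $v$.
\item If Player~2 follows~\eqref{eq:p2}, then $\nu\le\E[V^*(s_0)]$.
\end{enumerate}
\end{proposition}

The first part is proved exactly as Proposition~\ref{prop:main} is. The second part is~\cite[Proposition~2]{kmt}, with a misprint in the deviation rule corrected (Section~\ref{sec:discount}). It holds because each term of the same telescoping sum has nonnegative expectation. The appendix contains both arguments.

\section{Examples}

\subsection{An MDP that attains the bound}

We take the MDP of~\cite[Fig.~1]{kmt} with a uniform prior and rescaled rewards. There are two absorbing states, two actions, and a single sensor with a constant reading. The action that matches the state earns $\alpha/2$, and the other earns $0$.

Both states have $\Delta(s)=\alpha/2$, and the belief stays uniform. Hence $J_t=2h(1/2)\cdot\alpha/2=\alpha$ for all $t$. An agent that sees the state earns $\alpha/2$ per step, whereas~\eqref{eq:qmdp} earns $\alpha/4$ per step in expectation. The loss is exactly $\alpha/(4(1-\gamma))$, so Proposition~\ref{prop:main} is tight for every $\alpha\ge0$ and every $\gamma\in[0,1)$.

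\subsection{The discount factor in the deviation rule}\label{sec:discount}

The text of~\cite{kmt} describes Player~2 as minimizing the expected $Q$-value, as in~\eqref{eq:p2}. Its displayed rule~(6b), however, omits the factor $\gamma$ in front of $V^*(s_{t+1})$. To see that this factor is needed, let $\gamma=1/2$ and give Player~1 a single action. At the start, Player~2 either pays $2$ and enters an absorbing state of value $0$, or pays $0$ and enters an absorbing state of value $3$. The security value is $3/2$. The rule without $\gamma$ compares $2$ with $3$, takes the first option, and gives $\nu=2>3/2$.

\section{Conclusions}

A quarter of the value-weighted entropy bounds the expected one-step loss of acting on a state drawn from the belief, and $Q_{\mathrm{MDP}}$ is at least as good at each step. This observation proves the value-loss bound of~\cite{kmt} without cases or hybrid policies and gives its optimal constant. The proof also shows that $h(p)$ can be replaced in the objective by the smaller quantity $4p(1-p)$ with the same guarantee. Whether this variance objective selects better sensors in practice is a question for future work.

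\onecolumn
\section*{Appendix: Proofs}

\begin{lemma}[see~\cite{topsoe}]\label{lem:entropy}
For all $p\in[0,1]$, we have $p(1-p)\le h(p)/4$.
\end{lemma}

\begin{proof}
Both sides vanish at $0$ and $1$. On $(0,1)$, the function $f(x)=-\ln(1-x)/x=\sum_{k\ge0}x^k/(k+1)$ is convex, so
\[
\frac{h(p)\ln2}{p(1-p)}=f(p)+f(1-p)\ge2f(1/2)=4\ln2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $g(s,a)=V^*(s)-Q^*(s,a)$, so that $g(s,a)\le\Delta(s)$ and $g(s,a^*(s))=0$. Given $\mathcal{F}_t'$, the state has law $b_t'$, and by~\eqref{eq:qmdp} the action $a_t$ minimizes $\sum_s b_t'(s)g(s,a)$. Therefore
\begin{align*}
\E[g(s_t,a_t)\mid\mathcal{F}_t']
&\le\sum_{q\in S}b_t'(q)\sum_{s\in S}b_t'(s)\,g(s,a^*(q))
&&\text{(a minimum is at most an average)}\\
&\le\sum_{s\in S}b_t'(s)\big(1-b_t'(s)\big)\Delta(s)
&&\text{(the terms with $q=s$ vanish)}\\
&\le\frac14\sum_{s\in S}h(b_t'(s))\,\Delta(s)
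&&\text{(Lemma~\ref{lem:entropy}).}
\end{align*}
By~\eqref{eq:objective}, taking expectations gives $\E[g(s_t,a_t)]\le\E[J_t]/4$.

Write $r_t$ for the reward at time $t$. Since $V^*$ and $r$ are bounded and $\gamma<1$, telescoping gives
\begin{equation}\label{eq:telescope}
\E[V^*(s_0)]-\E\Big[\sum_{t=0}^{\infty}\gamma^t r_t\Big]
=\sum_{t=0}^{\infty}\gamma^t\,\E\big[V^*(s_t)-r_t-\gamma V^*(s_{t+1})\big].
\end{equation}
By~\eqref{eq:bellman}, the $t$-th expectation on the right equals $\E[g(s_t,a_t)]$. This proves~\eqref{eq:main}, and the second claim follows from $\sum_t\gamma^t=1/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Identity~\eqref{eq:telescope} uses only boundedness, so it holds in the game as well.

1) Player~2 follows the presumed policy, so $b_t$ and $b_t'$ are again the conditional laws of $s_t$, and $\E[r_t+\gamma V^*(s_{t+1})]=\E[Q^*(s_t,d_t^1)]$. For $d\in\mathcal{D}$, let $g(s,d)=V^*(s)-Q^*(s,d)$. By~\eqref{eq:shapley}, we have $g(s,d)\le\Delta(s)$ and $g(s,\pi^{1,*}(s))=0$. The preceding proof now applies with $\mathcal{D}$, $d_t^1$, and $\pi^{1,*}(q)$ in place of $A$, $a_t$, and $a^*(q)$.

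2) By~\eqref{eq:p2} and then~\eqref{eq:shapley},
\[
\E[r_t+\gamma V^*(s_{t+1})]=\E[Q^*(s_t,d_t^1,d_t^2)]\le\E[Q^*(s_t,d_t^1,\pi^{2,*}(s_t))]\le\E[V^*(s_t)].
\]
Every term on the right of~\eqref{eq:telescope} is therefore nonnegative, and $\nu\le\E[V^*(s_0)]$.
\end{proof}

\end{document}
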